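# Vertical versus Horizontal Network Pricing in Federated Learning: Pure Equilibria and Worst-Case Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, a server rewards users for training, and a network operator charges them for uploading. Ding, Gao, and Huang compared a vertical structure, where the operator moves first, with a horizontal one, where the operator and the server move together. They concluded that the vertical structure is better for all participants. We study the pure equilibria of their model with nonatomic users and a server that anticipates congestion and may recruit part of a user type. We characterize the horizontal equilibria with positive network cost, and find a continuum of them where the earlier theorem predicts none. We then compare the structures for arbitrary user types, background loads, and price caps. The operator weakly prefers the vertical structure. The server's cost in any horizontal equilibrium is at most $3/2$ times its vertical cost. For congestion-tolerant users, the best possible factor is an explicit constant $\kappa\approx1.1167$. No bound holds in the other direction: as the price cap $p_0$ grows, the server's vertical cost is $\Omega(p_0^{1/3})$, while its cost in horizontal equilibria stays bounded.

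## I. Introduction

### A. Background and Motivations

Users of a federated learning system keep their data and upload model updates. Large updates load the network, so the operator prices its time slots. Those prices determine how much the server must pay to attract users. The outcome therefore depends on the order in which the operator and the server commit.

Ding, Gao, and Huang [1] modeled two orders:

- *Vertical structure:* the operator posts prices, the server responds with a contract, and users choose last.
- *Horizontal structure:* the prices and the contract are posted together, and users then choose.

Their comparison rests on [1, Theorem 3], which uses an index $H$. It asserts that the horizontal equilibrium equals the vertical one if $H\ge0$ and does not exist if $H<0$. We show that this dichotomy fails, which raises three questions.

**Key Question 1:** *Which outcomes are horizontal equilibria?*

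**Key Question 2:** *How much can the server gain from the vertical structure?*

**Key Question 3:** *How much can the server and the users lose from it?*

### B. Contributions

All results concern pure equilibria of the nonatomic games in Section II.

- *Horizontal equilibria.* We give a necessary and sufficient condition for a participation level and a positive network cost to arise in equilibrium (Theorem 2). If the server values accuracy enough and the cap is high enough, there is an explicit continuum of equilibria (Theorem 3).
- *A comparison for all parameters.* Every horizontal equilibrium costs the server at most $3/2$ times as much as every vertical one (Theorem 4). The same bound holds for the server's optimal cost under any admissible prices (Theorem 1).
- *Reversal under high caps.* With the other parameters fixed and a large cap, every horizontal equilibrium is strictly better for the server and weakly better for each user. The server's cost ratio is unbounded (Theorem 4).
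- *The exact constant for congestion-tolerant users.* For such users, the factor $3/2$ improves to $\kappa\approx1.1167$, and no smaller factor is valid (Theorem 5).

### C. Related Work

Incentive design for federated learning includes contract models (e.g., Kang et al. [3]) and joint pricing and communication models (e.g., Feng et al. [4]). The closest work is [1], whose model we use. It has a journal version [2]; our comparisons refer to the statements in [1].

The order of pricing moves is a classical topic. Spengler [5] studied successive markups, and Choi [6] compared sequential and simultaneous pricing in distribution channels. Perakis and Roels [7] bounded the efficiency loss of price-only contracts. Babaioff et al. [8] analyzed two sellers of complementary goods, whose equilibria come in intervals. Liu et al. [9] observed a similar multiplicity between a seller and an intermediary. Our continuum has the same cause. These models do not combine a procurement contract with capped prices on congested slots, and we know of no earlier version of our cost bounds.

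We use three standard ideas. Lemma 2 follows the usual screening reduction [10]. Lemma 1(c) is a simple price-of-anarchy estimate in the style of [11], [12]. Our tight example adapts the equal-revenue demand curve from auction theory.

Section II gives the model. Sections III and IV treat the two structures, and Section V treats congestion-tolerant users. Section VI gives an example and Section VII concludes. Proofs are in the appendices.

## II. System Model

### A. User Types, Time Slots, and Strategies

There are $J$ user types, with marginal data costs $0\le\theta_1<\dots<\theta_J$ and masses $I_j>0$. Users are nonatomic, in line with the equal slot costs and real-valued loads of [1, Lemmas 1 and 3]. Let $N_j=I_1+\dots+I_j$, $N_0=0$, and $I=N_J$. Define
$$\theta(s)=\theta_j\ \text{ for } s\in(N_{j-1},N_j],\qquad \theta(0)=\theta_1,\qquad R(s)=s\,\theta(s).$$

There are finitely many slots $t$, with background loads $h_t\ge0$. The operator sets prices $p_t\in[0,p_0]$, where $p_0>0$. Prices are *flat* if they are equal in all slots.

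The server offers a contract $\boldsymbol\phi=\{(d_j,r_j)\}_{j\le J}$ with data sizes $d_j\in[0,1]$ and rewards $r_j\ge0$. We measure data in units of the maximum size $d^{\max}$. Each user either stays out or selects an item and a slot. The *flow* $f_t$ is the mass of participants in slot $t$.

### B. Payoffs and Profits

A type-$\theta$ user who selects $(d,r)$ and slot $t$ receives $r-\theta d-p_t-\beta(f_t+h_t)^2$. Staying out gives zero. If $B$ is the total data, the server's cost and the operator's profit are
$$W_S=L(B)+\text{total rewards},\qquad W_O=\sum_tf_tp_t-\gamma\sum_t(f_t+h_t)^2. \tag{1}$$
Here $\beta,\gamma\ge0$ and $L(B)=a/\sqrt B$. This $W_S$ is the cost in [1] divided by the reward weight $\xi$, so $a=1/(\xi\sqrt{d^{\max}})$. We write $\lambda_b=-L'(b)=L(b)/(2b)$.

### C. Games and Interaction Structures

A *profile* consists of prices, a contract, and an equilibrium of the users under them.

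**Definition 1 (Vertical equilibrium).** Call a profile server-optimal if no profile with the same prices has a lower $W_S$. A vertical equilibrium maximizes $W_O$ among server-optimal profiles.

**Definition 2 (Horizontal equilibrium).** A horizontal equilibrium is a server-optimal profile such that no profile with the same contract has a higher $W_O$.

Thus indifferent users act in favor of a deviating player. Superscripts $V$ and $H$ denote values at the two kinds of equilibria.

The derivation in [1] makes two simplifications: the server recruits only whole types, and it treats users' network cost as a constant. We impose neither. Theorem 3, which supplies our counterexamples, holds with or without them.

## III. Contract and Pricing in the Three-Stage Game (Vertical Structure)

We proceed backward from the users to the operator.

### A. Users' Equilibrium in Stage III

In a users' equilibrium, every used slot attains the *network cost* $c=\min_t\{p_t+\beta(f_t+h_t)^2\}$. For a given contract, let $u(s)=\max_j\{r_j-\theta(s)d_j\}$ be the surplus before network cost. It is nonincreasing in $s$. A participating mass $n$ is consistent with cost $c$ exactly when
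$$u(n+)\le c\le u(n), \tag{2}$$
with the conventions $u(0)=+\infty$ and $u(I+)=-\infty$.

Define the water level $w(n)$ by $\sum_t[w(n)-h_t]^+=n$, with $w(0)=\min_th_t$. Put
$$g(n)=\beta w(n)^2,\qquad K(n)=\gamma\sum_t\max\{w(n),h_t\}^2.$$
The water-filling flow $[w(n)-h_t]^+$ minimizes the operating cost among flows of mass $n$. Its cost $K(n)$ is convex and nondecreasing. It is an equilibrium flow under any flat price.

**Lemma 1.** *Prices $\boldsymbol p$ and a mass $n>0$ determine a unique network cost $c_{\boldsymbol p}(n)$, which is continuous and nondecreasing in $(\boldsymbol p,n)$. Moreover:*

*(a) A flat price $q$ gives cost $q+g(n)$. Hence $g(n)\le c_{\boldsymbol p}(n)\le g(n)+p_0$.*

*(b) For $0<s\le n$, we have $c_{\boldsymbol p}(s)\ge(s/n)^2c_{\boldsymbol p}(n)$.*

*(c) Every flow of mass $n$ satisfies $n\,g(n)\le2\beta\sum_tf_t(f_t+h_t)^2$.*

### B. Server's Optimal Contract in Stage II

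For $n\in(0,I]$, define
$$G(n)=\min_\mu\Big\{L\Big(\int s\,d\mu\Big)+\int R\,d\mu\Big\}, \tag{3}$$
over finitely supported probability measures on $[0,n]$. An atom at $s$ represents a layer of data bought from the cheapest mass $s$ of users.

Let $x$ satisfy $N_{x-1}<n\le N_x$. A *grid measure* is one supported on $\{0,N_1,\dots,N_{x-1},n\}$. Given a grid measure $\mu$ and a cost $c$, define a contract by
$$d_j=\mu((N_{j-1},n]),\qquad r_j=c+\int_{(N_{j-1},n]}\theta\,d\mu\qquad(j\le x), \tag{4}$$
with item $x$ repeated for $j>x$. Writing $\tau=\mu(\{n\})$, its surplus for $s>0$ is
$$u(s)=c+\int[\theta(z)-\theta(s)]^+\mu(dz)-\tau[\theta(s)-\theta(n)]^+. \tag{5}$$

**Lemma 2.** *A grid measure attains (3). The function $G$ is continuous and nonincreasing, and $G\ge L$. The server's minimum cost under prices $\boldsymbol p$ is*
$$C(\boldsymbol p)=\min_{0<n\le I}\{G(n)+n\,c_{\boldsymbol p}(n)\}. \tag{6}$$
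*Contract (4), with an optimal grid measure and $c=c_{\boldsymbol p}(n)$, implements any minimizer $n$.*

**Lemma 3.** *Let $n$ attain (6) and let $\mu$ attain $G(n)$. Put $c=c_{\boldsymbol p}(n)$, $B=\int s\,d\mu$, $\tau=\mu(\{n\})$, $\lambda=\lambda_B$, and $\sigma=\max_{0\le s\le n}\{\lambda s-R(s)\}$. Every atom $s$ of $\mu$ satisfies $\lambda s-R(s)=\sigma$, and*
$$nc\le\tau\sigma\le\sigma\le\lambda B=\tfrac12L(B),\qquad C(\boldsymbol p)=3\lambda B-\sigma+nc\le\tfrac32L(B). \tag{7}$$
*If $c>0$, then $\tau>0$ and $\mu$ is a grid measure with no atom at $0$.*

Lemma 3 shows that an optimal contract never pays more than half of the accuracy loss in rewards.

### C. Network Operator's Pricing in Stage I

**Theorem 1.** *A vertical equilibrium exists. Every vertical equilibrium and every admissible price vector $\boldsymbol p$ satisfy*
$$C(\boldsymbol p)\le\tfrac32W_S^V.$$
*In particular, $W_S^V\ge(2a^2p_0)^{1/3}$.*

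An operator who moves first therefore imposes at least two thirds of the largest cost that any pricing could impose on the server.

## IV. Contract and Pricing in the Two-Stage Game (Horizontal Structure)

### A. Network Operator's Best Response

A flow of mass $n$ with network cost $c$ gives the operator the profit $nc-M(\boldsymbol f)$, where
$$M(\boldsymbol f)=\sum_t(\beta f_t+\gamma)(f_t+h_t)^2$$
is convex. Let $\Phi(n,c)$ be the largest such profit over admissible prices and their equilibrium flows. Set $\Phi(n,c)=-\infty$ unless $g(n)\le c\le g(n)+p_0$.

**Lemma 4.** *Let $n>0$. The function $\Phi(n,\cdot)$ is nondecreasing on $[g(n),g(n)+p_0]$. If $\beta=0$, water-filling attains it. If $\beta>0$, the optimal flow is unique, and $f_t$ is the projection of*
$$\frac{\sqrt{(\beta h_t-\gamma)^2+3\beta\nu}-2\beta h_t-\gamma}{3\beta}\quad\text{onto}\quad\Big[\big[\sqrt{[c-p_0]^+/\beta}-h_t\big]^+,\ \big[\sqrt{c/\beta}-h_t\big]^+\Big], \tag{8}$$
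*where $\nu$ is chosen so that the total mass is $n$.*

The unprojected expression is that of [1, Lemma 3]. The projection is needed when a price bound binds.

Let $\boldsymbol p(n,c)$ charge $c-\beta(f_t+h_t)^2$ in the slots used by this optimal flow, and $p_0$ elsewhere.

### B. Equilibria in Stage I

**Theorem 2.** *Let $n\in(0,I]$ and $c>0$. A horizontal equilibrium with mass $n$ and network cost $c$ exists if and only if $g(n)\le c\le g(n)+p_0$ and both of the following hold.*

*(S) For all $s\in(0,I]$, we have $G(n)+nc\le G(s)+s\,c_{\boldsymbol p(n,c)}(s)$.*

*(O) For some grid measure attaining $G(n)$, with $u$ given by (5), we have $\Phi(n,c)\ge\Phi(s,c')$ whenever $s\in[0,I]$ and $u(s+)\le c'\le u(s)$.*

The restriction $c>0$ is automatic when $\beta>0$. Condition (O) allows excluded types to take existing items after a price cut.

We next give an explicit family. Let $\boldsymbol f^*$ minimize $M$ among flows of mass $I$, and let $\nu^*$ be the common value of $\partial M/\partial f_t$ on its used slots. Put
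$$\Delta=\max_{j<J}\frac{N_j(\theta_J-\theta_j)}{I-N_j},$$
with $\Delta=0$ if $J=1$.

**Theorem 3.** *For every $c$ satisfying*
$$\nu^*+\Delta\le c\le\min\{p_0,\ (\lambda_I-\theta_J-\Delta)/3\}, \tag{9}$$
*there is a horizontal equilibrium with flow $\boldsymbol f^*$ and network cost $c$ in which all users take the item $(1,\theta_J+c)$. This remains true under the two simplifications described in Section II-C.*

Interval (9) has positive length when $\xi$ is small and $p_0$ is large. Different values of $c$ give different server costs, so the equilibrium outcome is not unique.

Now fix such a $\xi$, let $J\ge2$, and increase $p_0$. The index $H$ of [1] is a difference of two terms. For large $p_0$, the first is the largest network cost at which the server recruits all types, which is finite and independent of $p_0$. The second is at least $p_0$. Thus $H<0$ eventually, although the equilibria above persist. This contradicts [1, Theorem 3].

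### C. Structure Comparison

**Theorem 4.** *Every horizontal equilibrium and every vertical equilibrium satisfy the following.*

*(i) $W_O^H\le W_O^V$.*

*(ii) $W_S^H\le\frac32W_S^V$.*

*(iii) There is a constant $\overline W$, depending only on the parameters other than $p_0$, such that*
$$W_S^H\le\overline W\qquad\text{and}\qquad W_S^V/W_S^H\ge(2a^2p_0)^{1/3}/\,\overline W.$$
*For all sufficiently large $p_0$, every user receives zero in every vertical equilibrium.*

If $\lambda_I\ge\theta_J+4\Delta+3\nu^*$, Theorem 3 provides horizontal equilibria for all large $p_0$, so the ratio in (iii) does diverge. In those equilibria, each type $j<J$ receives $\theta_J-\theta_j>0$.

The reason is that a high price is unstable against a fixed contract: a small relative price cut would attract every remaining user. A server that moves second would answer the cut by lowering its rewards, which weakens this incentive.

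## V. Congestion-Tolerant Users

For $\beta=0$, we determine the best constant in Theorem 4(ii). Let
$$\psi(\rho)=2\rho^{3/2}-3\rho+1-\ln\rho.$$
This function is strictly convex, with $\psi(1)=0$ and $\psi(2.046)<0<\psi(2.047)$. It thus has a unique root $\rho_*>1$, which lies in $(2.046,2.047)$. Define
$$\kappa=1+\frac{\ln\rho_*}{3\rho_*}\approx1.1167.$$

**Theorem 5.** *Let $\beta=0$, with all other parameters arbitrary. Every horizontal equilibrium and every vertical equilibrium satisfy*
$$W_S^H\le\kappa\,W_S^V.$$
*For each $\kappa'<\kappa$, some instance with one slot and $\beta=\gamma=0$ has a horizontal equilibrium with $W_S^H>\kappa'W_S^V$ for every vertical equilibrium.*

For these users, the vertical structure saves the server less than $10.5\%$, even against the worst horizontal equilibrium. The second part shows that the horizontal structure does not always win either.

## VI. Numerical Example

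Take the user and server parameters of [1, Section VI], with $\beta=\gamma=0$. In our units, $\theta_j=20j$ for $j\le5$, $I_j=1000$, $a^2=4\times10^{17}$, and $p_0=2000$. Then $\nu^*=0$, $\Delta=80$, and $\lambda_I\approx894.4$.

By Theorem 3, every $c\in[80,238]$ gives a horizontal equilibrium. The server's cost ranges from about $9.84\times10^6$ to $10.63\times10^6$. By Theorem 1, every vertical equilibrium costs it at least $11.69\times10^6$.

## VII. Conclusion

Among pure equilibria, moving first weakly benefits the operator. It helps the server by at most a constant factor and can harm it without bound. We found the exact constant for $\beta=0$, but we do not claim that $3/2$ is tight for $\beta>0$. We also do not claim that a pure horizontal equilibrium exists in every instance, and our bounds do not cover mixed equilibria.

## Appendix A: Proof of Lemma 1

If $\beta=0$, then $c_{\boldsymbol p}(n)=\min_tp_t$ and all claims are immediate. Let $\beta>0$. At network cost $c$, the total flow is
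$$m_{\boldsymbol p}(c)=\sum_t\Big[\sqrt{[c-p_t]^+/\beta}-h_t\Big]^+.$$
This is continuous, nonincreasing in $\boldsymbol p$, and strictly increasing in $c$ wherever it is positive. The first assertion and (a) follow.

For $z\in(0,1]$, a termwise comparison gives $m_{\boldsymbol p}(z^2c)\le z\,m_{\boldsymbol p}(c)$. This proves (b).

For (c), let $w=w(n)$ and $x_t=[w-h_t]^+$. We claim that
$$f_t\big(w^2-(f_t+h_t)^2\big)\le x_tw^2/2.$$
If $f_t\ge x_t$, the left side is nonpositive. Otherwise it equals $f_t(x_t-f_t)(w+f_t+h_t)\le(x_t^2/4)(2w)$, and $x_t\le w$. Multiplying by $\beta$ and summing over $t$ gives (c). ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2.* Splitting an atom between its two neighboring grid points, with the same mean, does not increase $\int R\,d\mu$. Hence a grid measure attains (3). Clearly $G$ is nonincreasing and $G\ge L$. Scaling all atoms by $z\le1$ gives $G(zn)\le z^{-1/2}G(n)$, so $G$ is continuous.

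Under (4), item $j$ is optimal for type $j$, and (5) satisfies (2). Let the cheapest mass $n$ participate. The total data is $\int s\,d\mu$ and the total reward is $nc+\int R\,d\mu$. Thus the value (6) is attainable.

Conversely, take any profile with mass $n>0$ and network cost $c$. Group the participants by type and item. Order the groups by increasing type, and within a type by decreasing data. Let group $k=1,\dots,m$ have type $\vartheta_k$, item $(d_k,r_k)$, and cumulative mass $s_k$. Then $\vartheta_k\ge\theta(s_k)$.

Users' optimality implies that $d_k$ is nonincreasing and that
$$r_m\ge c+\vartheta_md_m,\qquad r_k\ge r_{k+1}+\vartheta_k(d_k-d_{k+1})\quad(k<m). \tag{10}$$
Set $d_{m+1}=0$. Give $\mu$ weight $d_k-d_{k+1}$ at $s_k$ and weight $1-d_1$ at $0$. The total data is $\int s\,d\mu$. By (10), the total reward is at least
$$nc+\sum_ks_k\vartheta_k(d_k-d_{k+1})\ge nc+\int R\,d\mu. \tag{11}$$
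This proves (6). ∎

We record a consequence of (3) and the convexity of $L$. For every $b>0$,
$$G(n)\ge\min_{0\le s\le n}\{L(b)+\lambda_b(b-s)+R(s)\}. \tag{12}$$

*Lemma 3.* Moving weight from an atom $s$ to a point $s'$ changes (3) at rate $(\lambda s-R(s))-(\lambda s'-R(s'))$. Every atom therefore attains $\sigma$. Hence $\int R\,d\mu=\lambda B-\sigma$. This gives $0\le\sigma\le\lambda B$ and the formula for $C(\boldsymbol p)$.

It remains to treat $c>0$. Then $\tau>0$, since otherwise reducing $n$ to the largest atom would lower the cost. Move the atom at $n$ to $n-\epsilon$ and recruit mass $n-\epsilon$. For small $\epsilon$, the marginal type is unchanged, and the cost changes by at most
$$\epsilon\big(\tau(\lambda-\theta(n))-c\big)+o(\epsilon).$$
Optimality gives $nc\le\tau n(\lambda-\theta(n))=\tau\sigma$.

In particular $\sigma>0$, so $0$ is not an atom. At an atom off the grid, the positive quantity $s(\lambda-\theta(s))$ would increase with $s$, contradicting maximality. ∎

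## Appendix C: Proof of Theorem 1

Let $C_0$ be the server's minimum cost at the flat price $p_0$, and let $n_0$ be an optimal mass there. By Lemma 1, $C(\boldsymbol p)\le C_0$ for all $\boldsymbol p$.

Optimal masses satisfy $L(n)\le C_0$, so they are bounded away from zero. By continuity, the triples of prices, an optimal mass, and an equilibrium flow form a compact set. The operator's profit attains its maximum on this set, which proves existence.

Fix a vertical equilibrium and use the notation of Lemma 3 for it. We show that $C_0\le\frac32W_S^V$.

*Case 1: $n_0\ge n$.* Applying (7) at the flat price gives
$$C_0\le\tfrac32G(n_0)\le\tfrac32G(n)\le\tfrac32W_S^V.$$

*Case 2: $n_0<n$.* Scale money so that $L(B)=1$, and put $y=p_0n_0>0$. The operator could earn $y-K(n_0)$ at the flat price. Its equilibrium operating cost is at least $K(n)\ge K(n_0)$, so its equilibrium revenue is at least $y$.

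Revenue and users' total congestion cost add up to $nc$. The congestion cost is therefore at most $\delta=nc-y\ge0$. Lemmas 1(c) and 3 give
$$y+\delta\le\tfrac12,\qquad Bg(n)\le2\delta,\qquad B\theta(n)\le\tfrac12-y-\delta.$$
The last inequality uses $B(\lambda-\theta(n))\ge\tau n(\lambda-\theta(n))\ge nc$.

Put $z=\frac23C_0$ and suppose that $z>1+y+\delta$. From $C_0\ge L(n_0)+y$ we get $B/n_0\le(\frac32z-y)^2$. At the flat price, the server can buy full data from mass $B/z^2\le n$. Hence
$$\tfrac32z\le z+\frac{B(\theta(n)+g(n)+p_0)}{z^2}\le z+\frac{\frac12-y+\delta+y(\frac32z-y)^2}{z^2}.$$
It follows that
$$F(z):=z^3-2y(\tfrac32z-y)^2-1+2y-2\delta\le0.$$

However, $F'(z)=3(z-y)(z-2y)>0$ for $z>1$, and
$$F(1+y+\delta)=\big(\tfrac y2+\delta-3y\delta\big)+\tfrac12y^3+\big(3-\tfrac32y\big)\delta^2+\delta^3\ge0.$$
The first bracket is nonnegative because $y\delta\le\frac1{16}$ gives $\frac y2+\delta\ge\sqrt{2y\delta}\ge3y\delta$. So $F(z)>0$, a contradiction. Thus $z\le L(B)+nc\le W_S^V$.

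Finally, $C_0\ge\min_{s>0}\{a/\sqrt s+p_0s\}=\frac32(2a^2p_0)^{1/3}$. ∎

## Appendix D: Proofs of Lemma 4 and Theorem 2

*Lemma 4.* If $\beta=0$, then $\Phi(n,c)=nc-K(n)$. Let $\beta>0$. Admissible prices support a flow at cost $c$ exactly when each $f_t$ lies in the interval in (8). On that box, $M$ is separable and strictly convex. Solving $\partial M/\partial f_t=\nu$ and projecting gives the unique minimizer of mass $n$.

For monotonicity, keep the mass at $n$ and raise the prices along $\min\{p_t+v,p_0\}$, $v\ge0$. The network cost rises continuously to $g(n)+p_0$, at rate at most one. Consider an interval of $v$ in whose interior the set of capped slots is fixed. Uncapped slots weakly lose flow and capped slots weakly gain it, so revenue does not fall.

Let $c$ be the network cost at the end of this interval. Every slot then has load at least $\sqrt{[c-p_0]^+/\beta}$, with equality in each slot that gained flow. Flow has thus moved only to slots of minimum final load. By convexity, the operating cost does not rise. ∎

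*Theorem 2, sufficiency.* Use the prices $\boldsymbol p(n,c)$, their optimal flow, and contract (4). Condition (S) and Lemma 2 give server-optimality. Any price deviation yields a pair $(s,c')$ satisfying (2), with profit at most $\Phi(s,c')$. By (O), it is not profitable.

*Necessity.* Take an equilibrium whose contract has surplus $\tilde u$. The operator can realize any finite $\Phi(s,c')$ with $\tilde u(s+)\le c'\le\tilde u(s)$. Its equilibrium profit is therefore $\Phi(n,c)$.

If $\beta>0$, uniqueness in Lemma 4 shows that the prices agree with $\boldsymbol p(n,c)$ on used slots. Raising the other prices to $p_0$ preserves the network cost at $n$ and weakly raises it elsewhere. If $\beta=0$, both price vectors give the constant cost $c$. In either case (S) follows.

Extract $\mu$ from the profile as in Appendix B. By server-optimality, $\mu$ attains $G(n)$, and (10) and (11) hold with equality. By Lemma 3, $\mu$ is a grid measure with $\tau>0$. The last group thus has type $\theta(n)$ and item $(\tau,c+\theta(n)\tau)$, and all cheaper types strictly prefer to participate.

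Equality in (10) now gives $\tilde u=u$ on $(0,n]$. The last item gives $\tilde u\ge u$ on $(n,I]$. So (O) holds for $s<n$. For $s\ge n$, any pair in (O) with finite $\Phi(s,c')$ satisfies
$$g(s)\le c'\le u(s)\le\tilde u(s)\le c\le g(s)+p_0.$$
Lemma 4 then gives $\Phi(s,c')\le\Phi(s,\tilde u(s))\le\Phi(n,c)$. ∎

## Appendix E: Proofs of Theorems 3 and 4

*Theorem 3.* Let every item be $(1,\theta_J+c)$. Charge $c-\beta(f_t^*+h_t)^2$ on used slots and $p_0$ elsewhere. These prices are admissible because $\beta(f_t^*+h_t)^2\le\nu^*\le c\le p_0$ on used slots. They support $\boldsymbol f^*$ at cost $c$. By the definition of $\Delta$,
$$s(\theta_J-\theta(s))\le\Delta(I-s)\qquad(0\le s\le I).$$

Suppose the operator deviates and obtains a flow $\boldsymbol f$ of mass $s$. Convexity gives $M(\boldsymbol f)\ge M(\boldsymbol f^*)-\nu^*(I-s)$. By (2), its profit is at most
$$s(c+\theta_J-\theta(s))-M(\boldsymbol f)\le sc+(\Delta+\nu^*)(I-s)-M(\boldsymbol f^*)\le Ic-M(\boldsymbol f^*).$$

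Suppose the server deviates. By (12) with $b=I$ and Lemma 1(b), its cost is at least
$$\min_{0\le s\le I}\{L(I)+\lambda_I(I-s)+R(s)+cs^3/I^2\}.$$
We have $R(s)\ge I\theta_J-(\theta_J+\Delta)(I-s)$ and $s^3/I^2\ge I-3(I-s)$. By (9), the minimum is at least $L(I)+I(\theta_J+c)$, which is the server's current cost.

Restricting the server to whole types only removes deviations. Treating $c$ as constant replaces $cs^3/I^2$ by the larger term $cs$. ∎

*Theorem 4.* A horizontal equilibrium is server-optimal. This gives (i) directly, and (ii) by Theorem 1.

For (iii), let the horizontal equilibrium have mass $n$ and network cost $c$. Some item pays at least $c$, so $u(I)\ge c-\theta_J$. Put $q=c-\theta_J-g(I)$, which is at most $p_0$. If $q\ge0$, the flat price $q$ attracts all users, so $Iq-K(I)\le nc-K(0)$. Hence
$$(I-n)c\le\Lambda:=I(\theta_J+g(I))+K(I)-K(0).$$
This inequality also holds when $q<0$.

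If $n\le I/2$, it gives $c\le2\Lambda/I$. Otherwise (7) gives $nc\le\frac12G(I/2)$. In both cases $c\le\bar c:=\max\{2\Lambda,G(I/2)\}/I$. Some slot has price at most $c$, so the option of recruiting everyone shows that
$$W_S^H\le\overline W:=G(I)+I\big(\bar c+\beta(I+\max_th_t)^2\big).$$
Theorem 1 gives the stated ratio.

In a vertical equilibrium, $L(B)\ge\frac23W_S^V\to\infty$ as $p_0\to\infty$. Eventually $B<N_1$ and $\lambda>\theta_1$. By Lemma 3, every atom is then at least $\min\{n,N_1\}$, which forces $n<N_1$. By (2), type 1 receives zero, and hence so does every type. ∎

## Appendix F: Proof of Theorem 5 (Upper Bound)

With $\beta=0$, the server's minimum cost depends only on the lowest price $q$. Write it as $C(q)=\min_s\{G(s)+qs\}$. This function is concave and increasing, and any optimal mass $n(q)$ is a supergradient.

Let the vertical equilibrium have network cost $c$ and mass $n$. Let the horizontal one have network cost $P$ and mass $m$. If $P\le c$, there is nothing to prove, so assume $P>c$.

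*Step 1: the vertical operator's optimality.* For $q\in(c,P)$, we have $m\le n(q)\le n$ and
$$q\,n(q)-K(n(q))\le cn-K(n).$$
The last inequality also holds for the pair $(P,m)$, so $m<n$.

Let $k=(K(n)-K(m))/(n-m)\ge0$. Convexity of $K$ gives
$$n(q)(q-k)\le n(c-k),\qquad m(P-k)\le n(c-k).$$
The second inequality forces $c>k$. Choose units of mass and money so that $n=1$ and $c-k=1$. This only changes the constant $a$ in $L$. Put $\rho=P-k>1$. Integrating $n(q)$ from $c$ to $P$ yields
$$W_S^H\le W_S^V+\ln\rho,\qquad m\le1/\rho. \tag{13}$$

*Step 2: the horizontal operator's optimality.* We claim that
$$R(s)\ge\rho s-1\qquad(0\le s\le1). \tag{14}$$
This is clear if $s\le m$ or $\theta(s)>P$. Otherwise the horizontal contract has $0\le P-\theta(s)\le u(s)\le P$, so the flat price $u(s)$ is admissible and supports mass $s$. Therefore
$$s(P-\theta(s))\le mP+K(s)-K(m)\le mP+k(s-m).$$
Rearranging gives $\rho s-R(s)\le m\rho\le1$.

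*Step 3: the vertical contract.* Apply Lemma 3 to the vertical equilibrium, and put $e=\sigma-c\ge0$. Then
$$W_S^V=3\lambda B-e,\qquad \tau(1+e)=\tau\sigma-\tau k\ge1.$$
Let $s_0>0$ be the smallest atom. By (14), $s_0(\lambda-\rho)\ge\sigma-1\ge e$. Define
$$Q=\rho B,\qquad v=1/B-1,\qquad E=W_S^V-3Q=3B(\lambda-\rho)-e.$$
We claim that
$$e\ge v,\qquad E\ge9.8\,v. \tag{15}$$

If $v=0$, then $s_0=1$ and $E\ge2e\ge0$. If $v>0$, then $\tau<1$, so $e>0$. Moreover,
$$B\ge\tau+(1-\tau)s_0\ge\frac{1+es_0}{1+e}.$$
This gives $0<s_0\le B(1-v/e)$, so $e>v$. Consequently
$$E\ge\frac{3e^2}{e-v}-e=\frac{3v^2}{e-v}+2(e-v)+5v\ge(5+2\sqrt6)v,$$
which proves (15).

*Step 4: controlling $Q$.* We show that
$$[Q-\rho_*]^+\le(E+v)/16. \tag{16}$$
Assume $Q>\rho_*$. We have $L(s)=2\lambda B^{3/2}s^{-1/2}$ and $\lambda B\ge\sigma\ge1$. Since $\lambda B\sqrt Q\ge1$, the function $L(s)+\rho s$ decreases on $(0,1/\rho]$. Hence
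$$W_S^H\ge L(m)+\rho m\ge2\lambda B\sqrt Q+1\ge\tfrac23\sqrt Q\,(W_S^V+v)+1.$$
Combine this with (13) and $\ln\rho\le\ln Q+v$, and substitute $W_S^V=3Q+E$. The result is
$$\psi(Q)\le\big(1-\tfrac23\sqrt Q\big)(E+v)\le0.05\,(E+v).$$
By convexity and $\psi'(\rho_*)=3\sqrt{\rho_*}-3-1/\rho_*>0.8$, we also have $\psi(Q)\ge0.8(Q-\rho_*)$. This proves (16).

*Step 5: conclusion.* Let $\varepsilon=\kappa-1>0.116$. The concave function $\ln Q-3\varepsilon Q$ vanishes at $\rho_*$, where its slope is $(1-\ln\rho_*)/\rho_*\in(0,0.14)$. By (15) and (16),
$$\ln\rho-3\varepsilon Q\le\frac{0.14}{16}(E+v)+v\le0.112\,E\le\varepsilon E.$$
Thus $\ln\rho\le\varepsilon W_S^V$, and (13) gives $W_S^H\le\kappa W_S^V$. ∎

## Appendix G: Proof of Theorem 5 (Tightness)

*The instance.* Take $\rho<\rho_*$ close to $\rho_*$, and put
$$D=\frac{\rho-1+\ln\rho}{2(\sqrt\rho-1)},\qquad \eta=D-\rho=\frac{-\psi(\rho)}{2(\sqrt\rho-1)}\in(0,1).$$
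Use one slot, with $\beta=\gamma=0$, $I=1$, $a=2D$, and $p_0=\rho$. Let $\Gamma(s)=2D+\rho-1-\ln s$. Define $R^\circ=0$ on $[0,1/\rho]$ and $R^\circ=\Gamma-L$ on $[1/\rho,1]$. The two definitions agree at $1/\rho$.

On $[1/\rho,1]$, the function $R^\circ$ is increasing and concave, with $R^\circ(1)=\rho-1$. Hence $R^\circ(s)\ge\rho s-1$ on $[0,1]$. Also, $R^\circ(s)/s$ strictly increases on $[1/\rho,1]$, because
$$s(R^\circ)'(s)-R^\circ(s)=Ds^{-1/2}-1-R^\circ(s)\ge\eta.$$

Fix $\delta\in(0,1-1/\rho)$ and put $q_0=1+\eta\delta/4<\rho$. Choose
$$1/\rho=N_1<\dots<N_{J-1}=1-\delta<N_J=1$$
with $N_{j+1}/N_j<q_0$ for $j\le J-2$. Set $\theta_j=R^\circ(N_j)/N_j$. Then $\theta_1=0$ and $R\ge R^\circ$, with equality at each $N_j$.

*The server's cost.* We claim that $G\ge\Gamma$, with equality at each $N_j$. For $n\le1/\rho$, we have $G(n)\ge L(n)\ge\Gamma(n)$, since $L(n)+\ln n$ is decreasing there.

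For $n>1/\rho$, by (12) with $b=n$, it suffices to show that
$$\lambda_n(n-s)+R^\circ(s)-R^\circ(n)\ge0\qquad(0\le s\le n).$$
The left side decreases on $[0,1/\rho]$, is concave on $[1/\rho,n]$, and vanishes at $s=n$. So only $s=1/\rho$ needs checking. With $z=n^{-1/2}\in[1,\sqrt\rho]$, the value there is
$$3Dz-Dz^3/\rho-2\ln z-2D-\rho+1.$$
This is concave in $z$. It equals $(\rho-1)(D/\rho-1)>0$ at $z=1$ and $0$ at $z=\sqrt\rho$, so it is nonnegative. Equality at $N_j$ follows by taking a single atom there.

*A horizontal equilibrium.* Take price $\rho$, the single item $(1,\rho)$, and mass $1/\rho$. This mass minimizes $\Gamma(s)+\rho s$, so the profile is server-optimal. A price deviation with mass $s$ earns at most $\rho s-R(s)\le1$, which is the current profit. The profile is thus an equilibrium, with
$$W_S^H=2D+\rho+\ln\rho.$$

*The vertical equilibria.* We first show that mass $1$ is optimal for the server at price $q_0$. If $n\le1-\eta\delta/2$, then
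$$G(n)-G(1)\ge-\ln n\ge(1-n)+\tfrac12(1-n)^2\ge q_0(1-n).$$
For larger $n$, (12) with $b=1$ gives
$$G(n)-G(1)\ge\min_{s\le n}\{D(1-s)+R(s)-\rho+1\}.$$
For $s>1-\delta$, the expression equals $(1+\eta)(1-s)$. For $s\le1-\delta$, it is at least $\eta(1-s)\ge\eta\delta\ge2(1-n)$. Both are at least $q_0(1-n)$. Hence $W_O^V\ge q_0$.

Now take any price $q\in[1/(1-\delta),\rho]$. Let $N_j$ be the least grid point with $N_j\ge1/q$, so that $qN_j<q_0$. The function $\Gamma(s)+qs$ strictly increases for $s\ge1/q$. Every optimal mass is therefore at most $N_j$, and the profit is below $q_0$.

Every vertical equilibrium thus has price below $1/(1-\delta)$. Since $W_S^V\le G(1)+1/(1-\delta)$,
$$\frac{W_S^H}{W_S^V}\ge\frac{2D+\rho+\ln\rho}{2D+\rho-1+1/(1-\delta)}.$$
As $\delta\to0$ and $\rho\to\rho_*$, we have $D\to\rho_*$, and the right side tends to $\kappa$. ∎

## References

[1] N. Ding, L. Gao, and J. Huang, "Joint participation incentive and network pricing design for federated learning," *IEEE INFOCOM*, 2023. arXiv:2309.16712.

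[2] N. Ding, L. Gao, and J. Huang, "Incentive mechanism design for federated learning with dynamic network pricing," *IEEE Transactions on Mobile Computing*, 2025.

[3] J. Kang, Z. Xiong, D. Niyato, H. Yu, Y.-C. Liang, and D. I. Kim, "Incentive design for efficient federated learning in mobile networks: A contract theory approach," arXiv:1905.07479, 2019.

[4] S. Feng, D. Niyato, P. Wang, D. I. Kim, and Y.-C. Liang, "Joint service pricing and cooperative relay communication for federated learning," arXiv:1811.12082, 2018.

[5] J. J. Spengler, "Vertical integration and antitrust policy," *Journal of Political Economy*, 1950.

[6] S. C. Choi, "Price competition in a channel structure with a common retailer," *Marketing Science*, 1991.

[7] G. Perakis and G. Roels, "The price of anarchy in supply chains: Quantifying the efficiency of price-only contracts," *Management Science*, 2007.

[8] M. Babaioff, L. Blumrosen, and N. Nisan, "Selling complementary goods: Dynamics, efficiency and revenue," arXiv:1706.00219, 2017.

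[9] J. Liu, A. Rubinstein, E. N. Tas, S. M. Weinberg, and Q. Zhang, "Single-item auctions with a monopolist intermediary," arXiv:2605.21934, 2026.

[10] P. Bolton and M. Dewatripont, *Contract Theory*. MIT Press, 2005.

[11] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *Journal of the ACM*, 2002.

[12] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, "A geometric approach to the price of anarchy in nonatomic congestion games," *Games and Economic Behavior*, 2008.
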